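# Limits of Tensor Factorization via Matrix Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy tensor can be factorized by projecting it to a few matrices. We determine how few. For an orthogonal rank-$k$ tensor in dimension $d$, with weights of order one and noise of operator norm $\epsilon$, the number of projections needed for the optimal error $O(\epsilon)$ is $\Theta(k+\epsilon^2d)$. The lower bound holds for all randomized, fully adaptive algorithms. Two rounds of projections attain it, while one round needs $\Theta(d)$. With $o(\epsilon^2d)$ projections, a rank-one signal cannot even be detected. We also find the trade-off between projections and accuracy, and extend the lower bound to non-orthogonal, asymmetric and higher-order tensors.

## 1 Introduction

Consider a symmetric tensor in $\mathbb R^{d\times d\times d}$ that is close to one of rank $k$:

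$$\hat T=T+\epsilon R,\qquad T=\sum_{i=1}^k\pi_iu_i^{\otimes3},\qquad \|R\|\le1. \tag{1}$$

The task is to recover the unit vectors $u_i$. Kuleshov, Chaganty and Liang [1] reduce it to a matrix problem. They read $\hat T$ only through *projections* $\hat T(I,I,w)$, first along polylogarithmically many random vectors and then along $k$ plug-in estimates. For orthogonal factors, their final error does not depend on $d$ to first order in $\epsilon$. This suggests that a few projections retain what the tensor says about its factors.

We ask how far any such reduction can go, when each projection may depend on all earlier ones and computation is free. For orthogonal factors, the number of projections needed for error $\delta$ is

$$\epsilon^2d+k\,\epsilon^2/\delta^2, \tag{2}$$

up to constant factors and an additive $O(\log 2k)$. The first term is the cost of locating the factors, and the second is the cost of refining them.

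On the algorithmic side, (2) shows that the two-stage design of [1] is optimal once the stages are sized correctly. Further rounds do not help. It also limits the reduction: polylogarithmically many projections tolerate only $\epsilon=\tilde O(d^{-1/2})$, although the whole tensor tolerates constant $\epsilon$. This does not conflict with the theorems of [1], which hold $d$ fixed as $\epsilon\to0$.

On the technical side, our main contribution is the lower bound $\epsilon^2d$. For matrices, adaptive queries find a planted eigenvector exponentially faster than random ones. For tensor projections, adaptivity gains at most a constant factor until a factor has been found.

**Notation.** We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|$ for the Euclidean, Frobenius and operator norms. Thus $\|R\|$ is the maximum of $R(x,y,z)$ over unit vectors. The projector onto a subspace $E$ is $P_E$. The space $\mathrm{Sym}^p(E)$ of symmetric tensors carries the Frobenius inner product, which defines its standard Gaussian. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. Ambient dimensions are at least $C$.

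## 2 Background

### 2.1 The projection model

An *instance* is a tensor (1) with $R$ symmetric and $1\le\pi_i\le2$. The $u_i$ are orthonormal, except in Section 5. An algorithm knows $d,k,\epsilon$, makes at most $L$ queries $w\mapsto\hat T(I,I,w)$, and returns unit vectors $\tilde u_1,\dots,\tilde u_k$. Its *error* is $\max_i|\tilde u_i-u_i|$, minimized over signs and permutations.

Let $L^*$ be the least $L$ for which some randomized algorithm has error at most $\delta$ with probability at least $2/3$ on every instance. Define $L^*_{\rm na}$ in the same way for non-adaptive algorithms, which choose all queries in advance. We assume throughout Sections 3 and 4 that

$$C\epsilon\le\delta\le c .$$

Error $o(\epsilon)$ is impossible even from the whole tensor, since the noise can absorb a rotation of $T$ by an angle of order $\epsilon$.

### 2.2 Tensor factorization algorithms

| Method | Projections | Noise | Error |
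|---|---|---|---|
| Whole tensor [2] | $d$ | $\epsilon\le c$ | $O(\epsilon)$ |
| Random [1] | $L\gtrsim\log^2kd$ | $\epsilon\to0$ | $O(\sqrt k+\sqrt{d/L}\log kd)\,\epsilon$ |
| Plug-in [1] | $k+O(\log^2kd)$ | $\epsilon\to0$ | $O(\sqrt k\,\epsilon)$ |
| This paper, non-adaptive | $\Theta(d)$ | $\epsilon\le c$ | $O(\epsilon)$ |
| This paper, adaptive | $\Theta(k+\epsilon^2d)$ | $\epsilon\le c$ | $O(\epsilon)$ |

*Table 1: Guarantees for orthogonal tensors. The last two rows include matching lower bounds.*

Auddy and Yuan [2] proved dimension-free perturbation bounds for orthogonal tensors. Anandkumar, Ge and Janzamin [3] use leading singular vectors of random projections as initial estimates, and our algorithm borrows this idea. Beltrán, Breiding and Vannieuwenhoven [4] showed that reducing a tensor to two fixed projections is numerically unstable. Their result does not concern adaptive choices.

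### 2.3 Query lower bounds

Simchowitz, El Alaoui and Recht [5] proved logarithmic lower bounds for finding eigenvectors with matrix-vector products. Kacham and Woodruff [6] proved nearly logarithmic bounds on rounds of linear measurements, and noted that their method extends to tensors. We follow [5] in orthogonalizing the queries and tracking their overlap with a planted vector.

Our hard instances come from tensor PCA [7], with signal-to-noise ratio $\lambda\asymp1/\epsilon$. Lower bounds for that model are known for statistical queries [8] and bounded memory [9]. The closest result is [10, Corollary 7.2]: for $d^{1/4}\lesssim\lambda=o(\sqrt{d/\log d})$, order $d^2/\lambda^4$ *vector* queries $\hat T(I,v,w)$ are needed. One projection amounts to $d$ vector queries, and $d/\lambda^4=O(1)$ in that range. So that bound does not exclude a constant number of projections. We obtain the tight order $1+d/\lambda^2$ for all $\lambda\ge C$.

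## 3 Tensor factorization via two rounds of projections

Projections are linear in $w$, so the queries determine $\hat T(I,I,w)$ on their whole span. Algorithm 1 searches that span for vectors that single out one factor.

> **Algorithm 1: Two-round factorization**
>
> 1. Query the $L_0$ columns of a matrix $W$, drawn independently from $N(0,I/L_0)$.
> 2. For each $\xi$ in a $\frac1{24}$-net of the radius-2 ball in $\mathbb R^{L_0}$, diagonalize $\hat T(I,I,W\xi)$. Keep the top eigenvector if the top eigenvalue and its gap to the next are both at least $0.4$.
> 3. Select a maximal family $(x_i)$ of kept vectors with $|\langle x_i,x_j\rangle|\le\frac12$ for $i\ne j$. Let $E$ be its span.
> 4. Query the $L_1$ columns of a matrix $W'$, drawn independently from $N(0,P_E/L_1)$.
> 5. For each $i$, return the eigenvector of $\hat T(I,I,W'W'^\top x_i)$ whose eigenvalue has the largest modulus.

**Theorem 1 (Upper bounds).** *Take $L_0=\lceil C(\epsilon^2d+\log2k)\rceil$ and $L_1=\lceil C(k\epsilon^2/\delta^2+\log2k)\rceil$. Then Algorithm 1 has error at most $\delta$ with probability at least $2/3$. Moreover, $L^*_{\rm na}\le C(d\epsilon^2/\delta^2+\log 2k)$.*

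The running time is $e^{O(\epsilon^2d)}\mathrm{poly}(d)$, which is polynomial when $\epsilon^2d=O(\log d)$.

## 4 Lower bounds for orthogonal tensor factorization

We now show that neither stage can be shortened. All lower bounds in this section hold with unit weights. The proofs are in Appendix A.

The analysis rests on one lemma. A quadratic tilt of the sphere may vary by a factor $e^{\Theta(n)}$, yet it changes every low-dimensional marginal much less.

**Lemma 1 (Marginals of a quadratic tilt).** *Let $u$ be uniform on the unit sphere of $\mathbb R^n$, with $n\ge24$. Let $A$ be symmetric with $\|A\|\le n/24$, and let $W\in\mathbb R^{n\times m}$ have orthonormal columns, with $m\le n/2$. Define*

$$h_{A,W}(z)=\frac{\mathbb E[e^{u^\top Au}\mid W^\top u=z]}{\mathbb E\,e^{u^\top Au}}.$$

*Then $|\log h_{A,W}(z)|\le(m+n|z|^2)/6$ for all $|z|<1$.*

**Random projections.** A projection of $u^{\otimes3}$ is the matrix $uu^\top$ times the *gain* $\langle u,w\rangle$. An adaptive algorithm hopes to use its answers to raise later gains. Counting information, as in [5, 6], does not rule this out, because one random projection already carries about $\epsilon^{-2}$ nats about $u$.

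We instead condition on all the gains at once. The likelihood of $u$ then becomes a quadratic tilt. Lemma 1 holds for every $W$, so it applies however the queries were chosen.

**Theorem 2 (A hidden factor).** *Let $u$ be uniform on the unit sphere of $\mathbb R^n$, let $G$ be an independent standard Gaussian in $\mathrm{Sym}^3(\mathbb R^n)$, and let $Y=u^{\otimes3}+\sigma G$. Suppose an algorithm makes $L\le n/2-1$ adaptive projections of $Y$ and returns a unit vector $\hat u$. There is an absolute constant $c_1>0$ such that, for $0<a\le c_1\sigma^2n$,*

$$\Pr[\langle\hat u,u\rangle^2>a]\le e^{-n}+2e^{L+1-na/6}. \tag{3}$$

*The total variation distance between the algorithm's transcripts on $Y$ and on $\sigma G$ is at most the right side of (3) plus $C\sqrt{a/(\sigma^2n)}$.*

The noise has norm $\epsilon\asymp\sigma\sqrt n$. If $1\le L=o(\epsilon^2n)$, the choice $a=\sigma\sqrt L$ makes the total variation distance tend to zero.

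The value, gradient and Hessian of $w\mapsto Y(w,w,w)$ at a point all follow from one projection. Theorem 2 therefore shows that every second-order method for tensor PCA needs $\Omega(n/\lambda^2)$ oracle calls.

**Theorem 3 (Cost of locating the factors).** *If $k\le d/2$, then*

$$L^*\ge c\,\epsilon^2d\qquad\text{and}\qquad L^*\ge\frac{c\log k}{\log\!\big(2+\frac{\log k}{\epsilon^2d}\big)}.$$

At $\epsilon=d^{-1/2}$ the second bound is of order $\log k/\log\log k$. So the logarithm in Theorem 1 cannot simply be removed.

**Plug-in projections.** The next bound holds for adaptive algorithms even when they are given good initial estimates.

**Theorem 4 (Cost of refinement).** *For all $k\le d$, we have $L^*\ge ck\epsilon^2/\delta^2$ and $L^*_{\rm na}\ge cd\epsilon^2/\delta^2$.*

When $k>d/2$, the term $k\epsilon^2/\delta^2$ dominates $\epsilon^2d$. Theorems 1, 3 and 4 thus combine as follows.

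**Corollary 1.** *For all $1\le k\le d$,*

$$c\Big(\epsilon^2d+\frac{k\epsilon^2}{\delta^2}\Big)\le L^*\le C\Big(\epsilon^2d+\frac{k\epsilon^2}{\delta^2}+\log2k\Big).$$

*At $\delta=C\epsilon$, we have $L^*=\Theta(k+\epsilon^2d)$ and $L^*_{\rm na}=\Theta(d)$.*

## 5 Lower bounds for non-orthogonal tensor factorization

Now let the unit vectors $u_i$ be linearly independent. We assume $\|U^+\|\le\kappa$, where $U^+$ is the pseudoinverse of $U=[u_1,\dots,u_k]$. Conditioning multiplies the cost of locating the factors by $\kappa^2$. The proof is in Appendix B.

**Theorem 5 (Non-orthogonal factors).** *Let $2\le k\le d/2$, $\kappa\ge2$ and $\epsilon\kappa\le c$.*

1. *At least $c\,\epsilon^2\kappa^2d$ adaptive projections are needed to find the factors with error $1/10$. The same holds for finding a tensor $\tilde T$ with $\|\tilde T-T\|\le1/(10\kappa)$.*
2. *Three rounds with $C(k+\epsilon^2\kappa^2d)$ projections in total give, with probability at least $2/3$, a symmetric $\tilde T$ with $\|\tilde T-T\|\le2\epsilon+128k(\epsilon\kappa)^3$.*

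If $k\epsilon^2\kappa^3\le1$, then $\tilde T$ is itself an instance with noise $130\epsilon$. Any method that needs the whole tensor can then be run on $\tilde T$, and the number of projections is optimal up to an additive $O(k)$.

## 6 Asymmetric and higher-order tensors

**Higher-order tensors.** For order $p$, a projection is a matrix $\hat T(I,I,w_1,\dots,w_{p-2})$. We allow the algorithm more than this. It picks *directions* one at a time, and sees every projection formed from the directions picked so far. Constants with subscript $p$ may depend on $p$.

**Theorem 6 (Arbitrary order).** *Let $p\ge3$, $k=1$, $d\ge C_p$ and $\epsilon\le c_p$. Error $1/10$ requires $c_p\epsilon^{2/(p-2)}d$ adaptive directions. Conversely, $C_p(1+\epsilon^{2/(p-2)}d)$ directions in two rounds give error $C_p\epsilon$.*

Each projection uses at most $p-2$ directions. So $L$ projections tolerate noise at most $C_p(L/d)^{(p-2)/2}$. For bounded $L$, every additional mode costs a factor of order $\sqrt d$ in noise tolerance.

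**Asymmetric tensors.** The lower bound of Theorem 6 also holds for $\pi\,a_1\otimes\cdots\otimes a_p+\epsilon R$, with $\|R\|\le1$, even if each projection may contract any $p-2$ modes. Appendix C proves both results.

## 7 Discussion

Random projections followed by plug-in projections use an optimal number of matrices, provided the first stage has size about $\epsilon^2d$. No adaptive strategy shortens that stage by more than a constant factor.

Some gaps remain. The bounds in Corollary 1 differ when (2) is below $\log k$. Theorem 1 assumes comparable weights, and its running time is exponential in $\epsilon^2d$. For $p\ge4$ we determine the number of directions but not the number of matrices.

## A Proofs for orthogonal tensor factorization

**Setup.** The standard facts (F1)–(F6) are listed in Appendix D. With $K$ from (F1), fix $0<c_0\le1/100$ such that $c_0+K\sqrt{c_0}\le1/24$. Put $c_1=c_0/6$ and $\beta=\sqrt6/\sigma$. The condition $a\le c_1\sigma^2n$ then reads $\beta^2a\le c_0n$.

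Every successful algorithm makes at least one query. We may therefore assume that each lower bound we prove exceeds a large constant.

Different projections of a symmetric tensor share noise entries. We first remove this dependence.

**Lemma 2 (Independent noise).** *Consider an algorithm making $L\le n$ projections of $T+\sigma G$, where $T\in\mathrm{Sym}^3(\mathbb R^n)$. There is a simulator, not depending on $T$, that chooses orthonormal $w_1,\dots,w_L$, receives*

$$M_l=\beta\,T(I,I,w_l)+G_l,$$

*and reproduces the law of the algorithm's transcript. Here the $G_l$ are independent standard Gaussians in $\mathrm{Sym}^2(\mathbb R^n)$. If the algorithm is non-adaptive, so is the simulator.*

*Proof.* By linearity, Gram–Schmidt and padding, we may take the queries to be orthonormal. Let $V_l=\{w_1,\dots,w_l\}^\perp$. For fixed $T$, the first $l-1$ answers reveal exactly the component of $G$ orthogonal to $\mathrm{Sym}^3(V_{l-1})$. By induction, the restriction of $G$ to $V_{l-1}$ is conditionally standard Gaussian.

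By symmetry, the only new part of answer $l$ is its restriction to $V_{l-1}$. Take an orthonormal basis of $V_{l-1}$ containing $w_l$. The distinct entries of this restriction have independent Gaussian noise of known variances, each at least $\sigma^2/6$. The corresponding entries of $M_l/\beta$ have the same means and independent noise of variance at most $\sigma^2/6$. The simulator adds the missing noise. ∎

### A.1 Proof of Lemma 1

The use of curvature here follows the study of spherical spin glasses at high temperature [11].

Given $W^\top u=z$, write $u=Wz+\sqrt{1-|z|^2}\,y$, where $y$ is uniform on the unit sphere of $\operatorname{range}(W)^\perp$. Then

$$u^\top Au=y^\top Ay+\langle v,y\rangle+\big(z^\top W^\top AWz-|z|^2y^\top Ay\big),\qquad v=2\sqrt{1-|z|^2}\,AWz.$$

The term in parentheses has modulus at most $n|z|^2/12$, and $|v|\le n|z|/12$.

Let $\nu$ be the law on this smaller sphere with density $e^{y^\top Ay}/N_0$. It does not depend on $z$. The spherical Hessian of $y^\top Ay$ has norm at most $4\|A\|\le n/6$. Since $n-m-2-n/6\ge n/4$, (F3) applies with $\rho=n/4$. The law $\nu$ is even, so $y$ has mean zero and

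$$1\le\mathbb E_\nu e^{\langle v,y\rangle}\le e^{2|v|^2/n}\le e^{n|z|^2/72}.$$

Hence $F(z)=\mathbb E[e^{u^\top Au}\mid W^\top u=z]/N_0$ satisfies

$$e^{-n|z|^2/12}\le F(z)\le e^{n|z|^2/8}.$$

Now average over $z=W^\top u$. Jensen's inequality gives $\mathbb EF\ge e^{-m/12}$, and (F2) gives $\mathbb EF\le(4/3)^{m/2}\le e^{m/6}$. The claim follows from $h_{A,W}=F/\mathbb EF$. ∎

### A.2 Proof of Theorem 2

Apply Lemma 2 and fix the simulator's coins. Then $w_l$ is a function of $M_1,\dots,M_{l-1}$, and

$$M_l=\beta z_l\,uu^\top+G_l,\qquad z_l=\langle u,w_l\rangle.$$

Choose one more orthonormal vector $w_{L+1}$ so that $\hat u\in\operatorname{span}(w_1,\dots,w_{L+1})$. Write $z_{\le t}=(z_1,\dots,z_t)$. Let $\mathbb P$ be the law of this experiment, and $\mathbb P_0$ the law when $M_l=G_l$. Let $\phi_m$ be the law of $m$ coordinates of a uniform unit vector in $\mathbb R^n$.

For a deterministic $\zeta\in\mathbb R^t$, define

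$$A_\zeta=\beta\sum_{l\le t}\zeta_lM_l,\qquad Z_\zeta=e^{-\beta^2|\zeta|^2/2}\,\mathbb E_x\,e^{x^\top A_\zeta x},$$

where $x$ is an independent uniform unit vector. Since $x^\top G_lx\sim N(0,1)$, we have

$$\mathbb E_0Z_\zeta=1,\qquad \mathbb E_0Z_\zeta^2=\mathbb E_{x,x'}\,e^{\beta^2|\zeta|^2\langle x,x'\rangle^2}. \tag{4}$$

**Lemma 3 (Joint law of answers and gains).** *Let $t\le L$, $m\in\{t,t+1\}$ and $W=[w_1,\dots,w_m]$. Under $\mathbb P$, the pair $((M_1,\dots,M_t),z_{\le m})$ has density*

$$Z_\zeta\,h_{A_\zeta,W}(z),\qquad\zeta=z_{\le t},$$

*with respect to $\mathbb P_0\otimes\phi_m$.*

*Proof.* Take as reference the law under which $u$ is uniform and the answers are independent of $u$ with law $\mathbb P_0$. Multiplying the conditional Gaussian densities, $(u,M_1,\dots,M_t)$ has density $\exp(u^\top A_\zeta u-\beta^2|\zeta|^2/2)$, evaluated at $\zeta=z_{\le t}$.

The matrix $W$ is a function of $M_1,\dots,M_t$. So under the reference law, $W^\top u$ has law $\phi_m$ and is independent of the answers. Take the conditional expectation of the density given the answers and $W^\top u=z$. This conditioning fixes $A_\zeta$, and the result is the stated product. ∎

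**Estimation.** By (F1), outside an event of probability $e^{-n}$, we have $\|\sum_l\zeta_lG_l\|\le K\sqrt n\,|\zeta|$ for all $\zeta\in\mathbb R^L$. In that case, whenever $\zeta=z_{\le t}$ satisfies $|\zeta|^2\le a$,

$$\|A_\zeta\|\le\beta^2a+\beta K\sqrt{na}\le n/24. \tag{5}$$

If $\langle\hat u,u\rangle^2>a$, there is a first $m=t+1\le L+1$ with $|z_{\le m}|^2>a$. Then (5) holds for $\zeta=z_{\le t}$. By Lemma 3, Lemma 1, (4) and (F2),

$$\begin{aligned}
\mathbb P\big[|z_{\le m}|^2>a,\ \|A_{z_{\le t}}\|\le n/24\big]
&\le\int_{|z|^2>a}e^{(m+n|z|^2)/6}\,\mathbb E_0[Z_{z_{\le t}}]\,\phi_m(dz)\\
&\le e^{m/6-na/6}\int e^{n|z|^2/3}\,\phi_m(dz)\\
&\le e^{m/6-na/6}\,3^{m/2}\le e^{m-na/6}.
\end{aligned}$$

Summing over $m$ gives

$$\mathbb P[|z_{\le L+1}|^2>a]\le e^{-n}+2e^{L+1-na/6}. \tag{6}$$

This implies (3).

**Detection.** We use a stopped form of the second moment argument of [12]. Modify the experiment by replacing each gain $z_l$ with $\bar z_l=z_l\mathbf 1\{|z_{\le l}|^2\le a\}$. This changes the law of the answers by at most (6) in total variation.

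For fixed $u$, the gain $\bar z_l$ is a function of the earlier answers, and $|\bar z|^2\le a$. Let $\ell_u$ be the resulting likelihood ratio against $\mathbb P_0$. Let $\ell_{u,u'}$ be the likelihood ratio when answer $l$ has conditional mean $\beta\bar z_luu^\top+\beta\bar z'_lu'u'^\top$. Then

$$\ell_u\ell_{u'}=\ell_{u,u'}\exp\big(\beta^2\langle u,u'\rangle^2\langle\bar z,\bar z'\rangle\big)\le\ell_{u,u'}\,e^{\beta^2a\langle u,u'\rangle^2}.$$

Since $\mathbb E_0\ell_{u,u'}=1$, (F2) bounds the $\chi^2$ divergence of the modified law from $\mathbb P_0$ by

$$(1-2\beta^2a/n)^{-1/2}-1\le Ca/(\sigma^2n).$$

Total variation is at most the square root of this. Averaging over the coins finishes the proof. ∎

### A.3 Proof of Theorem 3

Put $\sigma=\epsilon/(K\sqrt d)$.

**The first bound.** Fix $u_1,\dots,u_{k-1}$. Their orthogonal complement $H$ has dimension $n\ge d/2$. Take $Y$ from Theorem 2 on $H$, and let $\hat T=\sum_{i<k}u_i^{\otimes3}+Y$. By (F1), this is an instance with probability at least $1-e^{-n}$. Each projection of $\hat T$ costs one projection of $Y$.

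Among the outputs, take the one with the longest projection on $H$, and normalize that projection. On success, its squared overlap with $u$ exceeds $1/2$.

Now take $a=c_1\sigma^2n<1/2$, so that $na\asymp\epsilon^2d$. If $L+1\le na/12$ and $\epsilon^2d\ge C$, then (3) is below $1/4$. This contradicts a success probability of at least $2/3-e^{-n}$.

**The second bound.** We show that an extra factor can be inserted without making any likely outcome too unlikely. The argument is modelled on insertion tolerance in percolation.

**Lemma 4 (Inserting a factor).** *In the setting of Theorem 2, with $L\ge1$, every event $\mathcal E$ about the output satisfies*

$$\mathbb P(\mathcal E)\ge\Big(C+\frac{CL}{\sigma^2n^2}\Big)^{-L/2}\Big(\mathbb P_0(\mathcal E)-\frac14\Big).$$

*Proof.* Both sides are affine in the probabilities, so we may fix the coins. Let $s=\min(c_1\sigma^2n,\,L/n)$, and fix $z\in\mathbb R^L$ with $|z|^2\le s$.

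By (4) and (F2), $\operatorname{Var}_0Z_z\le(1-2c_0)^{-1/2}-1<0.011$. By Chebyshev's inequality and (F1), both $Z_z\ge1/2$ and $\|A_z\|\le n/24$ hold with $\mathbb P_0$-probability at least $3/4$. In that case Lemma 1 gives $h_{A_z,W}(z)\ge e^{-L/3}$. Lemma 3 with $m=t=L$ yields

$$\mathbb P(\mathcal E)\ge\tfrac12e^{-L/3}\,\phi_L(|z|^2\le s)\,\big(\mathbb P_0(\mathcal E)-\tfrac14\big).$$

Conclude with the small-ball bound in (F2). ∎

We may assume $L\le\log k$. Run the rank-$k$ algorithm on $\sum_{i\le k+1}u_i^{\otimes3}+\sigma G$, where $(u_i)$ is a uniform orthonormal $(k+1)$-frame in $\mathbb R^d$. Let $\mathcal E_i$ be the event that the output approximates $\{u_j:j\ne i\}$ with error at most $\delta$. These events are disjoint and equally likely, so $\Pr(\mathcal E_{k+1})\le1/(k+1)$.

Let $H=\{u_1,\dots,u_k\}^\perp$. Condition on $u_1,\dots,u_k$ and on the component of $G$ orthogonal to $\mathrm{Sym}^3(H)$. The run becomes an algorithm on $H$ with hidden factor $u_{k+1}$, so Lemma 4 applies with $n=d-k$.

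Without $u_{k+1}$, the event $\mathcal E_{k+1}$ is success on a rank-$k$ tensor. Its average probability is at least $2/3-e^{-d}$. Averaging Lemma 4 therefore gives

$$\frac1{k+1}\ge\frac13\Big(C+\frac{CL}{\epsilon^2d}\Big)^{-L/2}.$$

Take logarithms, and use $L\le\log k$ inside the parentheses. ∎

### A.4 Proof of Theorem 4

This is a standard application of Fano's inequality.

**A packing.** Consider skew-symmetric $d\times d$ matrices $\Omega$ with off-diagonal entries $\pm1$. By (F4), at least half have norm at most $K\sqrt d$. Their first $k$ columns contain $N\ge kd/4$ free signs. By Hoeffding's inequality, at most an $e^{-N/8}$ fraction differ from a given matrix in fewer than $N/4$ of these signs. Greedy selection gives $\frac12e^{N/8}$ matrices of norm at most $K\sqrt d$, any two differing in at least $N/4$ of these signs.

Let $\theta=12K\delta\le1/(4K)$ and $O_\Omega=\exp(\theta\Omega/(K\sqrt d))$. Let $U_\Omega$ be the first $k$ columns of $O_\Omega$. Then $\|O_\Omega-I\|\le\theta$, and the second-order remainder of the exponential has norm at most $\theta^2/2$. So for $\Omega\ne\Omega'$,

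$$\|U_\Omega-U_{\Omega'}\|_F\ge\frac{\theta\sqrt N}{K\sqrt d}-\theta^2\sqrt k\ge3\delta\sqrt k.$$

Some pair of corresponding columns is thus at least $3\delta$ apart. Column $i$ stays within $\theta$ of $e_i$, so signs and permutations cause no ambiguity. Any output with error at most $\delta$ therefore identifies $\Omega$.

**The information bound.** Let $T_\Omega$ have factors $U_\Omega$ and unit weights, and let $T_0=\sum_{i\le k}e_i^{\otimes3}$. We have $\|T_0(I,I,v)\|_F\le|v|$ and $T_\Omega(I,I,w)=O_\Omega T_0(I,I,O_\Omega^\top w)O_\Omega^\top$. Replacing one copy of $O_\Omega$ by $I$ at a time gives

$$\|(T_\Omega-T_0)(I,I,w)\|_F\le3\theta|w|,\qquad\|T_\Omega-T_0\|_F\le3\theta\sqrt k.$$

Add noise $\sigma G$ with $\sigma=\epsilon/(K\sqrt d)$, and apply Lemma 2. By the chain rule, the relative entropy of the answers under $T_\Omega$ with respect to $T_0$ is

$$\frac{\beta^2}2\sum_l\mathbb E\|(T_\Omega-T_0)(I,I,w_l)\|_F^2\le CLd\,\delta^2/\epsilon^2. \tag{7}$$

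The algorithm identifies a uniformly chosen $\Omega$ with probability at least $2/3-e^{-d}$. By (F6), the right side of (7) is at least $ckd$. Hence $L\ge ck\epsilon^2/\delta^2$.

For a non-adaptive algorithm, rotate $T_0$ and all the $T_\Omega$ by one uniform orthogonal matrix, revealed only after the queries are fixed. Each summand in (7) now has mean $\|T_\Omega-T_0\|_F^2/d\le9\theta^2k/d$. The same argument gives $L\ge cd\epsilon^2/\delta^2$. ∎

### A.5 Proof of Theorem 1

Say that $w$ *isolates* $i$ if $|\langle u_j,w\rangle-\mathbf 1\{j=i\}|\le1/6$ for all $j$. Then $T(I,I,w)$ has eigenvalue at least $5/6$ on $u_i$, and its other eigenvalues have modulus at most $1/3$.

**First round.** By (F4), with probability at least $0.9$,

$$|\langle u_j,WW^\top u_i\rangle-\mathbf 1\{j=i\}|\le\tfrac1{12}\ \text{ for all }i,j,\qquad 2\epsilon\|W\|\le10^{-3}.$$

Every matrix in step 2 then has noise at most $10^{-3}$. If $\xi$ is the net point nearest to $W^\top u_i$, then $W\xi$ isolates $i$. So a vector is kept for every $i$.

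Conversely, suppose a vector is kept. By Weyl's inequality, the noiseless matrix has a positive top eigenvalue with gap at least $0.39$. Its top eigenvector is then some $\pm u_j$, and by (F5) the kept vector is within $0.01$ of it. Step 3 thus selects exactly one $x_i$ within $0.01$ of each $\pm u_i$.

**Second round.** Put $y_i=W'W'^\top x_i$, which has conditional mean $x_i$. By (F4), with probability at least $0.9$, for every $i$ one of $\pm y_i$ isolates $i$, and $|y_i|\le2(2+\sqrt{k/L_1})$. The noise in $\hat T(I,I,y_i)$ is then at most $\epsilon|y_i|\le\delta/6$. By (F5), the output has error at most $\delta$.

For the non-adaptive bound, replace $E$ by $\mathbb R^d$ in step 4. The only change is that $\sqrt{k/L_1}$ becomes $\sqrt{d/L_1}$. ∎

## B Proofs for non-orthogonal tensor factorization

### B.1 Lower bound in Theorem 5

We turn one hidden factor into two nearly opposite factors, by a linear map that cancels most of the noise.

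Fix $k-2$ orthonormal factors with unit weights. In their complement, take a subspace of even dimension $n\ge d/2$. Split it into two orthogonal halves with projectors $P_1,P_2$. On this subspace take $Y=u^{\otimes3}+\sigma G$, with $\sigma=\epsilon\kappa/(27K\sqrt n)$. Write $b_j=P_ju$. With probability at least $0.99$, both $|b_j|$ lie in $[0.70,0.72]$ and $\|\sigma G\|\le\epsilon\kappa/27$.

Define

$$D_\pm=\tfrac32\big(\pm P_1+P_2/\kappa\big),\qquad\Psi(Y)=Y(D_+,D_+,D_+)+Y(D_-,D_-,D_-).$$

Let $\hat T$ be $\Psi(Y)$ plus the fixed factors. We check that it is an instance.

- *Weights.* The signal is $(D_+u)^{\otimes3}+(D_-u)^{\otimes3}$, and $|D_\pm u|^3\in[1,2]$.
- *Conditioning.* The two unit factors are $(\pm b_1+b_2/\kappa)/r$, with $r\le0.81$. Their matrix has singular values $\sqrt2|b_1|/r$ and $\sqrt2|b_2|/(\kappa r)$. Both are at least $1/\kappa$.
- *Noise.* In the expansion of $\Psi(\sigma G)$, the terms with an odd number of $P_1$'s cancel. Each of the four remaining terms contains $P_2/\kappa$. So $\|\Psi(\sigma G)\|\le2(3/2)^3(4/\kappa)\|\sigma G\|\le\epsilon$.

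A projection of $\hat T$ along $w$ costs two projections of $Y$, along $D_\pm w$.

Suppose the factors are found with error $1/10$. Take the output $\tilde u$ that maximizes $|P_1\tilde u|$. Then $|\langle P_1\tilde u,u\rangle|\ge|b_1|(|b_1|/r-0.1)>1/2$.

Suppose instead that $\|\tilde T-T\|\le1/(10\kappa)$. The block $T(P_1,P_1,P_2)$ equals $\frac{27}{4\kappa}b_1\otimes b_1\otimes b_2$ and has norm at least $2/\kappa$. Let $(x,y,z)$ be unit vectors in the respective halves that maximize the same block of $\tilde T$. Then $|\langle x,u\rangle|\ge0.9|b_1|>1/2$.

In both cases, $2L$ projections of $Y$ give squared overlap above $1/4$ with probability at least $0.65$. Theorem 2 with $a=c_1\sigma^2n\asymp\epsilon^2\kappa^2$ forces $L\ge c\,\epsilon^2\kappa^2d$. ∎

### B.2 Upper bound in Theorem 5

**Lemma 5 (Finding the span).** *From the projections along a basis of a subspace $S$, one can find a subspace $S'$ of dimension at most $k$ with $\operatorname{dist}(u_i,S')\le2\epsilon\kappa/|P_Su_i|$ for all $i$.*

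*Proof.* Choose any $T'$ of symmetric rank at most $k$ with $\|(\hat T-T')(I,I,w)\|\le\epsilon|w|$ for all $w\in S$. The tensor $T$ is one such choice. Let $S'$ be the span of the factors of $T'$.

Let $v_i$ be row $i$ of $U^+$, and let $w=P_Su_i$. Then $T(I,v_i,w)=\pi_i|w|^2u_i$, while $T'(I,v_i,w)\in S'$. These two vectors differ by at most $2\epsilon\kappa|w|$. ∎

First query a random subspace $S_0$ of dimension $\min\{d,\lceil C(\epsilon^2\kappa^2d+\log2k)\rceil\}$. By (F4), with probability at least $2/3$, we have $|P_{S_0}u_i|\ge4\epsilon\kappa$ for all $i$. Lemma 5 gives a subspace $S_1$ within $1/2$ of every $u_i$.

Next query $S_1$. Since $|P_{S_1}u_i|\ge1/2$, Lemma 5 gives $S_2$ within $4\epsilon\kappa$ of every $u_i$.

Finally query $S_2$, and let $Q=I-P_{S_2}$. By symmetry, these answers determine $\tilde T=\hat T-\hat T(Q,Q,Q)$. We have

$$\|\tilde T-T\|\le2\epsilon+\|T(Q,Q,Q)\|\le2\epsilon+2k(4\epsilon\kappa)^3.\qquad∎$$

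## C Proofs for asymmetric and higher-order tensors

Let $q=p-2$.

**Lower bound in Theorem 6.** Take $Y=u^{\otimes p}+\sigma G$ on $\mathbb R^n$, with $n=d$ and $\sigma=\epsilon/(K_p\sqrt n)$. Put $\beta=\sqrt{p!}/\sigma$, and define $c_0$ using $K_p$ in place of $K$.

We may take the directions $w_1,w_2,\dots$ to be orthonormal. In a basis beginning with $w_1,\dots,w_l$, the algorithm knows exactly those entries with at least $q$ indices in $\{1,\dots,l\}$. Each entry that is new at step $l$ can be indexed as $(i,j,\alpha)$, where $\alpha$ is a multiset of $q$ indices with maximum $l$. Distinct new entries have conditionally independent noise of variance at least $\sigma^2/p!$. As in Lemma 2, they can be simulated from the matrices

$$M_\alpha=\beta z^\alpha uu^\top+G_\alpha,\qquad z^\alpha=\prod_{j\in\alpha}z_j,\qquad\max\alpha=l,$$

where the $G_\alpha$ are independent standard Gaussians in $\mathrm{Sym}^2(\mathbb R^n)$.

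For $\zeta\in\mathbb R^t$, sum over all $\alpha$ with $\max\alpha\le t$ and put

$$A_\zeta=\beta\sum_\alpha\zeta^\alpha M_\alpha,\qquad Z_\zeta=e^{-\beta^2\sum_\alpha(\zeta^\alpha)^2/2}\,\mathbb E_x\,e^{x^\top A_\zeta x}.$$

Again $\mathbb E_0Z_\zeta=1$. Lemma 3 holds with the same proof, because $z_{\le t}$ still determines all the coefficients.

We have $\sum_\alpha(\zeta^\alpha)^2\le|\zeta|^{2q}$. Apply (F1) to the order-$p$ array that holds $G_\alpha$ at the sorted index $\alpha$ and zero elsewhere. Outside probability $e^{-n}$, this gives $\|\sum_\alpha\zeta^\alpha G_\alpha\|\le K_p\sqrt n\,|\zeta|^q$ for all $\zeta$.

So the conclusion of (5) holds whenever $\beta^2a^q\le c_0n$. The rest of the proof of (3) is unchanged, with $L$ counting directions. Taking $a=c_p\epsilon^{2/q}$ gives $L\ge c_p\epsilon^{2/q}d$.

**Upper bound in Theorem 6.** Pick a basis of a random subspace $S$ of dimension $\min\{d,\lceil C_p(1+\epsilon^{2/q}d)\rceil\}$. With probability at least $2/3$, we have $|P_Su|^q\ge100\epsilon$.

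Choose a unit $w\in S$ maximizing $\|\hat T(I,I,w,\dots,w)\|$. The signal in this matrix has norm at least $98\epsilon$. By (F5), its dominant eigenvector $x$ is within $1/30$ of $\pm u$. The dominant eigenvector of $\hat T(I,I,x,\dots,x)$ is then within $C_p\epsilon$ of $\pm u$.

**Asymmetric tensors.** Use the lower bound above with $n=pd$, and split $u=(b_1,\dots,b_p)$ into blocks of length $d$. Block $(1,\dots,p)$ of $Y$ is $b_1\otimes\cdots\otimes b_p$ plus noise. Multiply it by $\frac32p^{p/2}$, and divide $\sigma$ by the same factor. With probability at least $0.99$, the weight lies in $[1,2]$, the noise is at most $\epsilon$, and $|b_1|^2\ge1/(2p)$.

Since $Y$ is symmetric, a projection of this block along any $q$ modes is a submatrix of a projection of $Y$. An estimate of $b_1/|b_1|$ with error $1/10$ has squared overlap at least $1/(4p)$ with $u$. This exceeds $a$ when $\epsilon\le c_p$, so (3) applies. ∎

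## D Concentration inequalities and other standard facts

**(F1) Gaussian tensors.** Let $X$ be a centered Gaussian tensor of order $p$ with sides at most $n$. Suppose $\operatorname{Var}X(x_1,\dots,x_p)\le1$ for all unit vectors. Then $\|X\|\le K_p\sqrt n$ with probability at least $1-e^{-n}$. This is a union bound over a $\frac1{2p}$-net of each sphere. We fix $K\ge\max(1,K_3)$ large enough for (F4).

**(F2) Spherical marginals.** If $z\sim\phi_m$ and $0\le\gamma<1/2$, then $\mathbb Ee^{\gamma n|z|^2}\le(1-2\gamma)^{-m/2}$. To see this, write a standard Gaussian vector as $g=|g|u$ and apply Jensen's inequality to $|g|^2$.

If $m\le n/2$ and $s\le m/n$, then $\phi_m(|z|^2\le s)\ge(cns/m)^{m/2}$. Indeed, it suffices that $g_j^2\le ns/(4m)$ for $j\le m$ and that $\sum_{j>m}g_j^2\ge n/4$.

**(F3) Bakry–Émery and Herbst [14].** Let $\nu$ have density proportional to $e^f$ on the unit sphere of $\mathbb R^r$. Suppose the spherical Hessian of $f$ is at most $r-2-\rho$ everywhere, with $\rho>0$. Then $\mathbb E_\nu e^{\langle v,y-\mathbb E_\nu y\rangle}\le e^{|v|^2/(2\rho)}$ for every $v$.

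**(F4) Random matrices [13].** Let $W$ have $L$ independent $N(0,P_E/L)$ columns, and fix unit vectors $x,y$. Each of the following fails with probability at most $2e^{-cL}$:

- $|\langle x,WW^\top y\rangle-\langle x,P_Ey\rangle|\le1/12$;
- $\|W\|\le2+\sqrt{\dim E/L}$;
- $|P_Sx|^2\ge L/(2d)$, for a uniform $L$-dimensional subspace $S\subseteq\mathbb R^d$.

A uniform skew-symmetric $d\times d$ sign matrix has norm at most $K\sqrt d$ with probability at least $1/2$.

**(F5) Davis–Kahan [15].** Let $M,M'$ be symmetric, and let the top eigenvalue of $M$ exceed the next by $\Delta>0$. Then their top unit eigenvectors are, up to sign, within $2^{3/2}\|M-M'\|/\Delta$.

**(F6) Fano.** Let $\omega$ be uniform on a set of size $J$. Suppose it can be recovered with probability $s$ from a sample of $P_\omega$. Then $\mathbb E_\omega\mathrm{KL}(P_\omega\,\|\,Q)\ge s\log J-\log2$ for every law $Q$.
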